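\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Problem}

\title{\LARGE \bf Sharp Dimension-Free Sensitivity Bounds\\ for the Linear Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Each weight of a linear assignment problem can be moved by a certain amount, on its own, before the optimal assignment changes. What fraction of that amount survives when all weights move at once? For $N$ tasks the known guarantee is $1/(2N)$. We give a closed form for a maximal family of intervals which meets this guarantee on every edge and, on complete graphs, exceeds it by a factor of order $N$ on most edges. The geometric mean of the surviving fractions is at least $1/(2e)$ for every cost matrix. For square matrices it is at least $1/e-o(1)$, and the constant $1/e$ is best possible. More generally, on square problems the construction is worst-case optimal for every additive, concave, non-decreasing measure of the fractions.
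\end{abstract}

\section{Introduction}

When tasks are allocated to a team of agents, the costs behind the allocation are usually measured or estimated. One therefore wants an interval for each cost such that the chosen assignment stays optimal while all costs vary independently in their intervals. Wide intervals allow coarse measurements and infrequent replanning.

We study such intervals for the linear assignment problem (LAP). The natural benchmark for an edge $(i,j)$ is its \emph{element-wise sensitivity} $s_{ij}$, the largest adverse change of its weight that is tolerated when all other weights are fixed. An interval valid under simultaneous changes retains only a fraction of $s_{ij}$. Our subject is how large these fractions can be made.

Element-wise sensitivities are treated in~\cite{kindervater,volgenant}, and changes in one row or column in~\cite{lin,liu}. The stability radius, which gives all edges the same interval width, is studied in~\cite{sotskov,chakravarti} and, for randomly perturbed costs, in~\cite{friedlander}. Set tolerances~\cite{jaeger} maximize the sum of the changes on a set of edges. For linear programs, the tolerance approach~\cite{wendell} scales a prescribed box as far as possible. It has been refined to give maximal boxes~\cite{hladik} and boxes of maximum volume~\cite{wang}; see also~\cite{fampa} for the related 100\% rule. These methods optimize over a given instance, and we know of no dimension-free bound on the fractions they retain.

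The closest work is that of Michael, Wood, Manzie and Shames~\cite{michael}. For $N$ tasks they prove that all weights may be changed simultaneously by $s_{ij}/(2N)$. They also prove that repeating this step converges to a \emph{critical} perturbation, one in which no interval can be widened. A closed form and the treatment of tied optima are left as future work. A second close line of work is matrix scaling. There, max-balancing~\cite{schneider} spreads the reduced costs of an assignment problem evenly, and Hook, Pestana, Tisseur and Hogg~\cite{hook} approximate it by averaging shortest path potentials. We borrow this averaging idea, and we do not claim as new the factor of order $1/N$ that it yields for a single edge.

Our contribution is a sharp bound on the fractions retained by \emph{sets} of edges. It shows that, although one edge may be limited to $1/(2N)$, few edges need be near that limit together. We construct a critical perturbation in closed form, for any bipartite graph and with ties permitted, that retains at least $1/(2N)$ on every edge. On complete graphs the geometric mean of its fractions is bounded below by a constant. For an $N\times N$ matrix this multiplies the volume guaranteed in~\cite{michael} by $((2/e-o(1))N)^{N^2}$, and a matching example shows that the constant cannot be raised. We also show that no constant bound holds for the limit of the iteration in~\cite{michael}, for max-min tolerances, or for max-balanced or one-directional averaged potentials.

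Section~\ref{sec:form} states the problem, and Section~\ref{sec:graph} translates it into a question about cycles. Section~\ref{sec:pot} proves the key inequality. The main theorem is in Section~\ref{sec:crit}, its consequences for volume in Section~\ref{sec:vol}, and its optimality in Section~\ref{sec:opt}. Section~\ref{sec:uav} interprets the result for vehicle guidance, and Section~\ref{sec:conc} lists open questions.

\section{Problem Formulation}\label{sec:form}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a bipartite graph on $M$ agents and $N$ tasks, $M\geq N\geq2$, with real weights $\mathcal{W}=\{w_{ij}\mid(i,j)\in\mathcal{E}\}$. An \emph{assignment} is a matching that covers all tasks, and its cost is the sum of its weights. Fix an assignment $\Pi^*$ of minimum cost, not necessarily the only one. Number the agents so that $\Pi^*$ consists of the \emph{assigned} edges $(j,j)$, $1\leq j\leq N$. Agents $1,\dots,N$ are \emph{busy} and the others are \emph{idle}.

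Let $\sigma_{ij}\geq0$ be the least extra cost of an assignment that disagrees with $\Pi^*$ on the edge $(i,j)$. The element-wise sensitivity is $s_{ij}=\sigma_{ij}$ for assigned edges and $s_{ij}=-\sigma_{ij}$ for unassigned edges. An edge is \emph{active} if $\sigma_{ij}<\infty$. Any other edge belongs to all assignments or to none, so its weight is irrelevant. We therefore specify a perturbation $\Delta=\{\delta_{ij}\}$ on the active edges only.

\begin{definition}[\cite{michael}]
A perturbation $\Delta$ is \emph{allowable} if $\Pi^*$ is optimal for $\mathcal{W}+\Delta$. It is \emph{critical} if, in addition, every active edge has element-wise sensitivity zero under $\mathcal{W}+\Delta$.
\end{definition}

By~\cite[Theorem~1]{michael}, if $\Delta$ is allowable then so is every $\Delta'$ with
\begin{equation}\label{eq:box}
\delta'_{jj}\leq\delta_{jj},\qquad \delta'_{ij}\geq\delta_{ij}\quad(i\neq j).
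\end{equation}
We consider only perturbations for which these intervals contain zero. Changing one weight at a time then shows that $|\delta_{ij}|\leq\sigma_{ij}$.

\begin{definition}
The \emph{retained fraction} of an active edge is $\theta_{ij}=\delta_{ij}/s_{ij}\in[0,1]$, with $\theta_{ij}=1$ if $s_{ij}=0$. The geometric mean of the retained fractions is denoted by $\Gamma(\Delta)$.
\end{definition}

The product of the fractions compares the volume of the certified error box $\prod[-|\delta_{ij}|,|\delta_{ij}|]$ with that of $\prod[-\sigma_{ij},\sigma_{ij}]$, which contains every such box. The bound of~\cite[Proposition~1]{michael} is $\theta_{ij}=1/(2N)$, giving $\Gamma\geq1/(2N)$.

\begin{problem*}
Find an explicit critical perturbation whose retained fractions are as large as can be guaranteed over all instances.
\end{problem*}

\section{Exchange Graph}\label{sec:graph}

We first recall the standard description of sensitivities by shortest paths; compare~\cite{volgenant}. Put $\nu(i)=i$ for a busy agent and $\nu(i)=0$ for an idle one. The \emph{exchange graph} $\mathcal{D}$ is a digraph on the nodes $0,1,\dots,N$. Each unassigned edge $(i,j)$ gives an \emph{edge arc} $\nu(i)\to j$ of length
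\[
c_{ij}=w_{ij}-w_{jj}.
\]
Each node $j\geq1$ also has a \emph{release arc} $j\to0$ of length zero. Cycles are always simple and directed.

\begin{lemma}\label{lem:cycles}
For any weights, $\Pi^*$ is optimal if and only if $\mathcal{D}$ has no negative cycle. In that case, let $d_{uv}$ be the distance from $u$ to $v$ in $\mathcal{D}$. Then $\sigma_{jj}$ is the least length of a cycle through the node $j$, and for an unassigned edge,
\begin{equation}\label{eq:sigma}
\sigma_{ij}=c_{ij}+d_{j\nu(i)}\geq\sigma_{jj}
\end{equation}
is the least length of a cycle through its arc.
\end{lemma}

\begin{proof}
Given a cycle, assign the edges of its edge arcs and drop the edges $(j,j)$ at its nonzero nodes. The result is an assignment, and its extra cost is the length of the cycle.

Conversely, the symmetric difference of $\Pi^*$ and another assignment splits into disjoint alternating cycles and paths. Both assignments cover all tasks, so each path joins an idle agent to a busy agent that loses its task. After adding a release arc to each path, every piece is a cycle of $\mathcal{D}$, and the extra cost is the sum of their lengths. This proves the first claim. If no cycle is negative, a cheapest assignment that changes a given edge can be taken to use a single cycle, which proves the rest.
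\end{proof}

\begin{example}\label{ex:run}
We use the cost matrix of~\cite{michael}, with its rows reordered so that the diagonal is optimal. The matrix and the distances between the nodes $1,2,3$ are
\[
\begin{bmatrix}5&86&92\\85&9&42\\91&33&15\end{bmatrix},\qquad
d=\begin{bmatrix}0&77&77\\80&0&27\\86&24&0\end{bmatrix}.
\]
By Lemma~\ref{lem:cycles}, the perturbation $s_{ij}/(2N)$ is
\begin{equation}\label{eq:old}
\frac16\begin{bmatrix}157&-157&-163\\-157&51&-51\\-163&-51&51\end{bmatrix}.
\end{equation}
\end{example}

\section{Potential Bound}\label{sec:pot}

In this section $X$ is any set of $n\geq1$ points, and $d:X\times X\to\mathbb{R}$ satisfies $d_{ii}=0$ and $d_{ir}\leq d_{ij}+d_{jr}$. Define
\begin{equation}\label{eq:p}
\rho_{ij}=d_{ij}+d_{ji}\geq0,\qquad p_i=\frac1{2n}\sum_{r\in X}(d_{ri}-d_{ir}).
\end{equation}
The potential $p$ averages distances in both directions. It is also the least squares fit to the antisymmetric part of $d$, familiar from ranking by pairwise comparisons~\cite{jiang}. The reduced distances $d_{ij}+p_i-p_j$ and $d_{ji}+p_j-p_i$ add up to the round trip $\rho_{ij}$. We will show that few pairs receive a small share of their round trip, starting from an inequality for one triangle.

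\begin{lemma}\label{lem:hex}
Suppose that $0<|\kappa|\leq\rho_a+\rho_b-\rho_c$ whenever $\{a,b,c\}=\{1,2,3\}$. Then $\rho_1,\rho_2,\rho_3\geq|\kappa|$, and every run of consecutive terms of the cyclic sequence
\begin{equation}\label{eq:hex}
\frac{\kappa}{\rho_1},\ -\frac{\kappa}{\rho_2},\ \frac{\kappa}{\rho_3},\ -\frac{\kappa}{\rho_1},\ \frac{\kappa}{\rho_2},\ -\frac{\kappa}{\rho_3}
\end{equation}
has its sum in $[-1,1]$.
\end{lemma}

\begin{proof}
Adding two of the hypotheses gives $\rho_a\geq|\kappa|$. This settles runs of length one, and also those of length two because the signs alternate. The six terms sum to zero, so runs of length four or five follow by taking complements.

For length three it suffices, by symmetry, to show that
\[
Q=\frac1{\rho_1}-\frac1{\rho_2}+\frac1{\rho_3}
\]
satisfies $|Q|\leq1/|\kappa|$. Clearly $Q\geq-1/\rho_2\geq-1/|\kappa|$. If $\rho_2\leq\max(\rho_1,\rho_3)$, then $Q\leq1/\min(\rho_1,\rho_3)\leq1/|\kappa|$. Otherwise put $t=\rho_1+\rho_3-\rho_2\geq|\kappa|$. Since
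\[
\rho_1\rho_3-\rho_2t=(\rho_2-\rho_1)(\rho_2-\rho_3)>0,
\]
we have
\[
\frac1{\rho_1}+\frac1{\rho_3}=\frac{\rho_2+t}{\rho_1\rho_3}<\frac{\rho_2+t}{\rho_2t}=\frac1t+\frac1{\rho_2}.
\]
Hence $Q<1/t\leq1/|\kappa|$.
\end{proof}

\begin{prop}\label{prop:key}
There are numbers $\tau_{ij}\in[0,1]$, for distinct $i,j\in X$, such that
\begin{equation}\label{eq:tau}
d_{ij}+p_i-p_j=\tau_{ij}\rho_{ij}
\end{equation}
and the following holds. If $F$ is any set of ordered pairs of distinct points, with out-degrees $k_v^+$ and in-degrees $k_v^-$, then
\begin{equation}\label{eq:key}
\sum_{(i,j)\in F}\tau_{ij}\geq\frac{|F|}{n}+\frac1{2n}\sum_{v\in X}\left[\binom{k_v^+}{2}+\binom{k_v^-}{2}\right].
\end{equation}
\end{prop}

\begin{proof}
We write $\tau_{ij}$ as a sum over triangles and apply Lemma~\ref{lem:hex} to each triangle. Let
\[
\kappa_{ijr}=(d_{ij}+d_{jr}+d_{ri})-(d_{ji}+d_{rj}+d_{ir}).
\]
This changes sign when two indices are exchanged, and vanishes when two coincide. The triangle inequality gives
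\begin{align*}
\rho_{ij}+\rho_{jr}-\rho_{ir}+\kappa_{ijr}&=2(d_{ij}+d_{jr}-d_{ir})\geq0,\\
\rho_{ij}+\rho_{jr}-\rho_{ir}-\kappa_{ijr}&=2(d_{rj}+d_{ji}-d_{ri})\geq0.
\end{align*}
These hold for every ordering of $i,j,r$. So if $\kappa_{ijr}\neq0$, Lemma~\ref{lem:hex} applies with $\kappa=\kappa_{ijr}$ and $(\rho_1,\rho_2,\rho_3)=(\rho_{ij},\rho_{ir},\rho_{jr})$.

Put $z_{ij}^r=1+\kappa_{ijr}/\rho_{ij}$ if $\kappa_{ijr}\neq0$, and $z_{ij}^r=1$ otherwise. Then $z_{ij}^r\in[0,2]$. Define
\begin{equation}\label{eq:taudef}
\tau_{ij}=\frac1{2n}\sum_{r\in X}z_{ij}^r=\frac1n+\frac1{2n}\sum_{r\neq i,j}z_{ij}^r\in[0,1].
\end{equation}
Equation~\eqref{eq:tau} follows by summing over $r$ the identity
\[
\rho_{ij}z_{ij}^r=\rho_{ij}+\kappa_{ijr}=2d_{ij}+(d_{ri}-d_{ir})-(d_{rj}-d_{jr}).
\]

Call two distinct ordered pairs \emph{adjacent} if they have the same first point or the same second point. The six ordered pairs within a triple $\{i,j,r\}$ form a hexagon under adjacency:
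\[
(i,j),\ (i,r),\ (j,r),\ (j,i),\ (r,i),\ (r,j).
\]
Give each pair its value of $z$, with the remaining point of the triple as superscript. In this order, the numbers $z-1$ are either all zero or equal to the sequence~\eqref{eq:hex}.

If all six pairs lie in $F$, they have six adjacencies and their values sum to six. Otherwise the pairs in $F$ split into maximal runs. A run of length $\ell$ has $\ell-1$ adjacencies, and its values sum to at least $\ell-1$ by Lemma~\ref{lem:hex}. In both cases, the values of the pairs of $F$ within the triple sum to at least the number of adjacencies among them.

Two adjacent pairs lie in exactly one triple, and the total number of adjacencies in $F$ is the sum of binomial coefficients in~\eqref{eq:key}. Summing over all triples and using~\eqref{eq:taudef} proves~\eqref{eq:key}.
\end{proof}

\section{Construction of Critical Perturbation}\label{sec:crit}

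We now return to the exchange graph. For each strongly connected component $\mathcal{K}\neq\{0\}$ of $\mathcal{D}$, define $p$ and $\tau$ on $X=\mathcal{K}\setminus\{0\}$ as in Section~\ref{sec:pot}, using the distances of $\mathcal{D}$.

Idle agents require a correction. Let $X_0$ be the set of nonzero nodes in the component of $0$; it is empty if $M=N$. For $j\in X_0$, let $R(j)$ be the set of nodes reachable from $j$ along edge arcs, including $j$. Edge arcs never enter $0$, and every nonzero node has a release arc, so $R(j)\subseteq X_0$. Set $q_0=0$ and
\[
q_j=p_j-\mu_j,\qquad
\mu_j=\begin{cases}\min_{r\in R(j)}p_r&j\in X_0,\\0&\text{otherwise,}\end{cases}
\]
for $j\geq1$. For a parameter $\alpha\in(0,1)$, define $\Delta^\alpha$ on all active edges by
\begin{equation}\label{eq:delta}
\delta_{ij}=\frac{\alpha}{N}s_{jj}-\big(w_{ij}-w_{jj}+q_{\nu(i)}-q_j\big).
\end{equation}
Here $s_{jj}$ is finite by~\eqref{eq:sigma}. The parameter divides the available tolerance between assigned and unassigned edges. For $F\subseteq\mathcal{E}$ and an agent or task $v$, let $\deg_F(v)$ be the number of edges of $F$ at $v$.

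\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$, the perturbation $\Delta^\alpha$ is critical and can be computed from $\Pi^*$ in $O(N^3+|\mathcal{E}|)$ operations. It retains at least $\alpha/N$ on each active assigned edge and at least $(1-\alpha)/N$ on each active unassigned edge. Moreover, let $F$ be a set of active unassigned edges, either all at busy agents or all at one idle agent. Then
\begin{equation}\label{eq:main}
\sum_{(i,j)\in F}\theta_{ij}\geq\frac1{4N}\sum_{v\in\mathcal{V}}\deg_F(v)^2+\frac{1-2\alpha}{2N}|F|.
\end{equation}
\end{theorem}

In particular, every interval of $\Delta^{1/2}$ contains the corresponding interval of $s_{ij}/(2N)$.

\begin{proof}
\emph{Allowability.} Only active edges occur in cycles of $\mathcal{D}$. Under $\mathcal{W}+\Delta^\alpha$, the arc of an active unassigned edge has length
\begin{equation}\label{eq:tele}
c_{ij}+\delta_{ij}-\delta_{jj}=q_j-q_{\nu(i)}.
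\end{equation}
A cycle avoiding $0$ therefore has length zero. A cycle with release arc $r\to0$ has length $q_r$, which is non-negative because $r\in X_0$ and $r\in R(r)$. By Lemma~\ref{lem:cycles}, $\Delta^\alpha$ is allowable.

\emph{Criticality.} We show that the arc $u\to j$ of every active unassigned edge lies on a cycle of perturbed length zero. Outside the component of $0$, any cycle through the arc will do. Inside that component, choose $r\in R(j)$ with $p_r=\mu_j$. Since $r\in R(r)\subseteq R(j)$, we have $\mu_r=p_r$, so $q_r=0$. A simple path from $0$ to $u$ uses only edge arcs. Follow it by $u\to j$, by edge arcs from $j$ to $r$, and by $r\to0$. By~\eqref{eq:tele}, this closed walk has length $q_r=0$. It decomposes into cycles of non-negative length, which must all have length zero, and one of them contains $u\to j$.

If $(j,j)$ is active, then the arc of some active edge enters $j$, so $j$ also lies on a cycle of length zero. By Lemma~\ref{lem:cycles}, $\Delta^\alpha$ is critical.

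\emph{Busy agents.} From now on, lengths refer to the original weights. Equation~\eqref{eq:delta} gives $\delta_{jj}=\alpha s_{jj}/N$, as required for assigned edges. For an active unassigned edge put $y_{ij}=c_{ij}+q_{\nu(i)}-q_j$. By~\eqref{eq:sigma},
\begin{equation}\label{eq:loss}
-\delta_{ij}=y_{ij}-\frac{\alpha}{N}\sigma_{jj}\geq y_{ij}-\frac{\alpha}{N}\sigma_{ij}.
\end{equation}
If $i$ is busy, then $i$ and $j$ lie in one component. We have $\mu_j\geq\mu_i$, because either both vanish by definition or $R(j)\subseteq R(i)$. Using~\eqref{eq:tau}, $c_{ij}\geq d_{ij}$ and $\tau_{ij}\leq1$, we obtain
\begin{align}
y_{ij}&\geq c_{ij}+p_i-p_j=(c_{ij}-d_{ij})+\tau_{ij}\rho_{ij}\nonumber\\
&\geq\tau_{ij}(c_{ij}+d_{ji})=\tau_{ij}\sigma_{ij}.\label{eq:y}
\end{align}
Thus $\theta_{ij}\geq\tau_{ij}-\alpha/N$. Split $F$ by components and apply~\eqref{eq:key} in each, where $n\leq N$. Edges in different components share no agent or task, so
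\begin{equation}\label{eq:binom}
\sum_{(i,j)\in F}\theta_{ij}\geq\frac{1-\alpha}{N}|F|+\frac1{2N}\sum_{v\in\mathcal{V}}\binom{\deg_F(v)}{2}.
\end{equation}
Since the degrees sum to $2|F|$, this is~\eqref{eq:main}.

\emph{Idle agents.} Let $(i,j)$ be active with $i$ idle, so that $j\in X_0$. Let $g$ minimize $p$ over $X_0$. Then
\[
y_{ij}=c_{ij}+\mu_j-p_j\geq c_{ij}+p_g-p_j.
\]
Suppose that $j\neq g$. The release arc $g\to0$ shows that $c_{ij}\geq d_{gj}$ and $d_{jg}\geq d_{j0}$. As in~\eqref{eq:y},
\[
y_{ij}\geq\tau_{gj}(c_{ij}+d_{jg})\geq\tau_{gj}\sigma_{ij}.
\]
If $j=g$, then $y_{ig}\geq c_{ig}\geq c_{ig}+d_{g0}=\sigma_{ig}$. With the convention $\tau_{gg}=1$, \eqref{eq:loss} gives $\theta_{ij}\geq\tau_{gj}-\alpha/N$ in both cases.

Let $F$ consist of $k\geq1$ such edges at agent $i$, and let $n=|X_0|$, so that $k\leq n\leq N$. We claim that
\[
\sum_{(i,j)\in F}\tau_{gj}\geq\frac kn+\frac1{2n}\binom k2.
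\]
If $(i,g)\notin F$, this is~\eqref{eq:key} for the pairs $(g,j)$. Otherwise apply~\eqref{eq:key} to the other $k-1$ pairs and use $\tau_{gg}=1\geq1/n+(k-1)/(2n)$. The claim gives~\eqref{eq:binom}, and hence~\eqref{eq:main}.

All the numbers $\tau$ used above are at least $1/N$, by~\eqref{eq:taudef}. Hence $-\delta_{ij}\geq(1-\alpha)\sigma_{ij}/N$ on every active unassigned edge.

\emph{Complexity.} Among parallel arcs only the shortest affects distances. The Floyd--Warshall algorithm then yields the distances, the components and the sets $R(j)$ in $O(N^3)$ operations. Each $\sigma_{jj}$ is the least of the values~\eqref{eq:sigma} over the arcs entering $j$, so the rest takes $O(N^2+|\mathcal{E}|)$ operations.
\end{proof}

\begin{example}
In Example~\ref{ex:run}, formula~\eqref{eq:p} gives $q=p=(2,-1,-1)$, and
\[
\Delta^{1/2}=\frac16\begin{bmatrix}157&-429&-429\\-305&51&-111\\-341&-93&51\end{bmatrix}.
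\]
Every unassigned edge has a wider interval than in~\eqref{eq:old}. After the perturbation all six assignments cost $433/6$, which confirms criticality.
\end{example}

\section{Volume Bound}\label{sec:vol}

The right side of~\eqref{eq:main} is quadratic in the degrees, which limits the number of small fractions. For instance, take $\alpha=1/2$ and $M=N$, and let $F$ be the set of active unassigned edges with $\theta_{ij}\leq t$. The Cauchy--Schwarz inequality turns~\eqref{eq:main} into $t|F|\geq|F|^2/(2N^2)$, so $|F|\leq2tN^2$. The next result gives the sharp form of this effect.

\begin{corollary}\label{cor:phi}
Let $\theta_1\leq\dots\leq\theta_m$ be the fractions retained by $\Delta^\alpha$ on the active unassigned edges at busy agents. For every concave non-decreasing $\varphi:(0,\infty)\to\mathbb{R}$,
\begin{equation}\label{eq:phi}
\sum_{\ell=1}^m\varphi(\theta_\ell)\geq\sum_{\ell=1}^m\varphi(\gamma_\ell),\qquad\gamma_\ell=\frac{\lceil\ell/N\rceil-\alpha}{N}.
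\end{equation}
\end{corollary}

\begin{proof}
Let $F$ consist of the edges with the $t$ smallest fractions. Write each squared degree $k^2$ as $1+3+\dots+(2k-1)$. Over the $N$ tasks this produces $t$ odd numbers, each value occurring at most $N$ times. Their sum is at least $\sum_{\ell\leq t}(2\lceil\ell/N\rceil-1)$, and the same holds over the $N$ busy agents. By~\eqref{eq:main},
\[
P_t:=\sum_{\ell\leq t}(\theta_\ell-\gamma_\ell)\geq0\qquad(1\leq t\leq m).
\]
We finish with the usual weak majorization argument~\cite{marshall}. Let $\lambda_\ell$ be the right derivative of $\varphi$ at $\theta_\ell$, and put $\lambda_{m+1}=0$. This sequence is non-increasing, so concavity and summation by parts give
\begin{align*}
\sum_\ell\big(\varphi(\theta_\ell)-\varphi(\gamma_\ell)\big)&\geq\sum_\ell\lambda_\ell(\theta_\ell-\gamma_\ell)\\
&=\sum_t(\lambda_t-\lambda_{t+1})P_t\geq0.\qedhere
\end{align*}
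\end{proof}

\begin{corollary}\label{cor:vol}
Let $\mathcal{G}$ be complete. Then $\Gamma(\Delta^{1/2})\geq1/(2e)$. If also $M=N$, then
\[
\Gamma(\Delta^{1/2})\geq\Gamma_N:=\frac{\big(1\cdot3\cdots(2N-3)\big)^{1/N}}{2N},
\]
where $\Gamma_N>1/5$ for all $N\geq2$ and $\Gamma_N\to1/e$.
\end{corollary}

\begin{proof}
All edges are active. Apply~\eqref{eq:phi} with $\varphi=\log$ and $m=N(N-1)$, and include the $N$ assigned edges. This shows that the $N^2$ edges at busy agents have geometric mean at least $\Gamma_N$.

By concavity, $\log\frac{2h-1}{2N}$ is at least the mean of $\log$ over $[\frac{h-1}N,\frac hN]$. Summing over $1\leq h\leq N$ gives $(2N-1)\Gamma_N^N\geq e^{-N}$. Since $2N-1\leq3^{N/2}$ for integers $N\geq2$, we get $\Gamma_N\geq1/(\sqrt3\,e)>1/5>1/(2e)$. The limit follows from Stirling's formula.

At an idle agent, \eqref{eq:main} shows that the $k$ smallest fractions sum to at least $(k^2+k)/(4N)=\sum_{h\leq k}h/(2N)$. By the majorization argument above, the product of its $N$ fractions is at least $N!/(2N)^N\geq(2e)^{-N}$. Combining busy and idle agents proves the first claim.
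\end{proof}

No perturbation has $\Gamma>1$. On every complete instance, therefore, the mean side length of our box, in the geometric sense, is within a factor $2e$ of that of the box of maximum volume. For square matrices the factor is $e+o(1)$.

\section{Optimality and Comparison}\label{sec:opt}

We next show that the bounds for square problems cannot be improved by any method. For $1\leq k\leq N-1$, let $\mathcal{C}_{N,k}$ be the instance with $M=N$ whose edges are the pairs $(i,j)$ with \emph{offset} $(j-i)\bmod N$ at most $k$. The weight of an edge is its offset, so the diagonal is the unique optimum. For $k=N-1$ the graph is complete.

\begin{theorem}\label{thm:sharp}
Let $\Delta$ be an allowable perturbation of $\mathcal{C}_{N,k}$ with positive fractions. There is an $\alpha\in(0,1)$ such that, for every concave non-decreasing $\varphi$,
\[
\sum_{(i,j)\in\mathcal{E}}\varphi(\theta_{ij})\leq\Phi(\alpha):=N\varphi\Big(\frac\alpha N\Big)+N\sum_{h=1}^k\varphi\Big(\frac{h-\alpha}N\Big).
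\]
If all fractions are at least $1/(2N)$, this holds with $\alpha=1/2$.
\end{theorem}

\begin{proof}
Every cycle of $\mathcal{D}$ has as its length a positive multiple of $N$. An arc of offset $h$ followed by $N-h$ arcs of offset one is a cycle of length $N$. Hence $\sigma_{ij}=N$ for all edges.

Let $a_h$ be the average fraction over the $N$ edges of offset $h$. For $h\geq1$ these edges form an assignment of perturbed cost $Nh-N^2a_h$, while $\Pi^*$ has perturbed cost $N^2a_0$. With $\alpha=Na_0$, allowability gives
\[
a_h\leq(h-\alpha)/N\qquad(1\leq h\leq k).
\]
As $a_0,a_1>0$, we have $\alpha\in(0,1)$. Jensen's inequality within each offset proves the bound. If $a_0,a_1\geq1/(2N)$, the case $h=1$ forces $\alpha=1/2$.
\end{proof}

Consider all square instances with $N$ tasks and $(k+1)N$ edges, all of them active. On each one, $\Delta^\alpha$ achieves at least $\Phi(\alpha)$, by Theorem~\ref{thm:main} and Corollary~\ref{cor:phi}. Together with Theorem~\ref{thm:sharp}, this determines the worst case exactly, for every $N$, $k$ and $\varphi$:
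\[
\min_{\text{instances}}\ \sup_{\Delta}\sum_{(i,j)\in\mathcal{E}}\varphi(\theta_{ij})=\sup_{0<\alpha<1}\Phi(\alpha),
\]
where $\Delta$ ranges over allowable perturbations with positive fractions.

Now take $\varphi=\log$ and $k=N-1$. Among perturbations that keep the guarantee $1/(2N)$ on each edge, Theorem~\ref{thm:sharp} shows that $\Gamma_N$ is the best possible bound for every $N$. Without that requirement it still gives $\Gamma\leq((N-1)!)^{1/N}/N$ on $\mathcal{C}_{N,N-1}$. This tends to $1/e$, so the constant $1/e$ is optimal.

The following example shows that criticality alone does not give such bounds.

\begin{example}
Let $M=N=4k$ with $k\geq2$. Arrange the nodes $1,\dots,N$ cyclically in $L=2k+2$ layers. Two consecutive layers have $k$ nodes each, and all others have one. The edges are $(j,j)$ with weight $0$, and $(i,j)$ with weight $1$ whenever $j$ is in the layer after $i$. Every cycle of $\mathcal{D}$ meets each layer once, so $\sigma_{ij}=L$ for all edges.

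If all fractions equal $t$, every cycle has perturbed length $L(1-2Lt)$. The iteration of~\cite[Algorithm~1]{michael} repeatedly adds $1/(2N)$ times the current sensitivities. It therefore keeps the fractions equal, and after $\ell$ steps $1-2Lt=(1-L/N)^\ell$. It never terminates, and its limit retains
\[
\frac1{2L}=\frac1{N+4}
\]
on every edge. This limit is critical, so it is the only allowable perturbation with all fractions at least $1/(2L)$. Any method that first maximizes the smallest width or the smallest fraction thus returns it too. Max-balancing leaves the equal arc lengths unchanged, and so offers each arc only $\sigma_{ij}/L$.

Now apply~\eqref{eq:main} with $\alpha=1/2$ to the $k^2$ edges between the two large layers. Their fractions are equal by symmetry, and they sum to at least $2k^3/(4N)=k^2/8$. Hence $\Delta^{1/2}$ retains at least $1/8$ on each of these $N^2/16$ edges. The other $2N-1$ edges retain at least $1/(2N)$, which is more than half of what the iteration gives them.
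\end{example}

Averaging in both directions in~\eqref{eq:p} is also essential.

\begin{example}
On the complete square graph let $w_{jj}=0$ and $w_{ij}=N^i+N^j$ for $i\neq j$. Then $d_{ij}=w_{ij}$, and $\sigma_{ij}=2w_{ij}$ for $i\neq j$. The one-directional average $p'_i=\frac1N\sum_rd_{ri}$, of the kind used in~\cite{hook}, gives for $i<j$
\[
c_{ij}+p'_i-p'_j=\Big(2-\frac2N\Big)N^i+\frac2NN^j\leq\frac2N\sigma_{ij}.
\]
Intervals bounded by these reduced costs retain at most $2/N$ on half of the unassigned edges, so $\Gamma=O(N^{-1/2})$. Averaging in the opposite direction fails in the same way for $i>j$. In contrast, \eqref{eq:p} gives $p=0$, and by~\eqref{eq:loss} the perturbation $\Delta^{1/2}$ retains at least $\frac12-\frac1{2N}$ on every unassigned edge.
\end{example}

\section{Multi-Vehicle Guidance}\label{sec:uav}

In the guidance scenario of~\cite{michael}, the weights are noisy distances between vehicles and targets, and reassignment stops once the current assignment is certified. Suppose that $\Pi^*$ and an allowable $\Delta$ are computed from the measured weights, and that the error on edge $(i,j)$ is at most $\bar\epsilon_{ij}$. By~\eqref{eq:box}, $\Pi^*$ is optimal for the true distances if $\bar\epsilon_{ij}\leq|\delta_{ij}|$ on all edges. Conversely, no certificate that covers all errors within the bounds is possible if some $\bar\epsilon_{ij}$ exceeds $\sigma_{ij}$.

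Thus $\log_2(1/\theta_{ij})$ is the number of bits of accuracy that the certificate demands on an edge beyond this necessary level. For $s_{ij}/(2N)$ the overhead is $\log_2(2N)$ bits on each edge. For $\Delta^{1/2}$ it is never larger. When every vehicle may serve every target, Corollary~\ref{cor:vol} bounds its average by $\log_2(2e)<2.45$ bits, whatever the size of the fleet.

\section{Concluding Remarks}\label{sec:conc}

A critical perturbation can be written down after one all-pairs shortest path computation. It keeps the guarantee $1/(2N)$ on each edge, and on complete graphs it raises the guaranteed geometric mean to a constant. For square problems the resulting bounds are exactly optimal in the worst case.

The optimality is not instance by instance. Our perturbation generally differs from the limit of the iteration in~\cite{michael}, and two distinct critical perturbations never dominate one another on all edges. With idle agents, the best asymptotic constant for complete graphs lies between $1/(2e)$ and $1/e$, and we have not determined it. It would also be useful to know whether similar guarantees can be reached in time nearly linear in $|\mathcal{E}|$, given an optimal dual solution.

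\begin{thebibliography}{99}

\bibitem{kindervater} G. Kindervater, A. Volgenant, G. de Leve, and V. van Gijlswijk, ``On dual solutions of the linear assignment problem,'' \emph{Eur. J. Oper. Res.}, vol.~19, pp.~76--81, 1985.

\bibitem{volgenant} A. Volgenant, ``An addendum on sensitivity analysis of the optimal assignment,'' \emph{Eur. J. Oper. Res.}, vol.~169, pp.~338--339, 2006.

\bibitem{lin} C.-J. Lin and U.-P. Wen, ``Sensitivity analysis of objective function coefficients of the assignment problem,'' \emph{Asia-Pac. J. Oper. Res.}, vol.~24, pp.~203--221, 2007.

\bibitem{liu} L. Liu and D. A. Shell, ``Assessing optimal assignment under uncertainty: An interval-based algorithm,'' \emph{Int. J. Robot. Res.}, vol.~30, pp.~936--953, 2011.

\bibitem{sotskov} Y. N. Sotskov, V. K. Leontev, and E. N. Gordeev, ``Some concepts of stability analysis in combinatorial optimization,'' \emph{Discrete Appl. Math.}, vol.~58, pp.~169--190, 1995.

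\bibitem{chakravarti} N. Chakravarti and A. P. M. Wagelmans, ``Calculation of stability radii for combinatorial optimization problems,'' \emph{Oper. Res. Lett.}, vol.~23, pp.~1--7, 1998.

\bibitem{friedlander} M. P. Friedlander, ``Smoothed analysis of stability radii over 0/1 polytopes,'' arXiv:2611.01584, 2026.

\bibitem{jaeger} G. J\"ager and D. Panasenko, ``Algorithms for computing set tolerances: Theory, computational analysis and applications,'' arXiv:2605.10542, 2026.

\bibitem{wendell} R. E. Wendell, ``The tolerance approach to sensitivity analysis in linear programming,'' \emph{Manage. Sci.}, vol.~31, pp.~564--578, 1985.

\bibitem{hladik} M. Hlad\'ik, ``Tolerance analysis in linear systems and linear programming,'' \emph{Optim. Methods Softw.}, vol.~26, pp.~381--396, 2011.

\bibitem{wang} H.-F. Wang and C.-S. Huang, ``Multi-parametric analysis of the maximum tolerance in a linear programming problem,'' \emph{Eur. J. Oper. Res.}, vol.~67, pp.~75--87, 1993.

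\bibitem{fampa} M. Fampa and J. Lee, ``On the 100\% rule of linear programming,'' arXiv:2610.12665, 2026.

\bibitem{michael} E. Michael, T. A. Wood, C. Manzie, and I. Shames, ``Global sensitivity analysis for the linear assignment problem,'' in \emph{Proc. American Control Conference}, 2020, pp.~3387--3392, arXiv:2005.11792.

\bibitem{schneider} H. Schneider and M. H. Schneider, ``Max-balancing weighted directed graphs and matrix scaling,'' \emph{Math. Oper. Res.}, vol.~16, pp.~208--222, 1991.

\bibitem{hook} J. Hook, J. Pestana, F. Tisseur, and J. Hogg, ``Max-balanced Hungarian scalings,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~40, pp.~320--346, 2019.

\bibitem{jiang} X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye, ``Statistical ranking and combinatorial Hodge theory,'' \emph{Math. Program.}, vol.~127, pp.~203--244, 2011.

\bibitem{marshall} A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.

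\end{thebibliography}

\end{document}
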